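# How far functional asymptotic confidence intervals can be sharpened under Lindeberg's condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the Student process with the data-based time function of Martsynyuk (2009), and a continuous nondecreasing weight $q$. We show that its weighted supremum has a finite Wiener limit for all independent sequences satisfying Lindeberg's condition if and only if $\int_0^1(\sqrt t/q(t))^r\,dt/t<\infty$ for some $r>0$. The same test at infinity governs unlimited monitoring of the mean. Iterated logarithm weights thus fail, even for two-valued variables of unit variance. We also find the sharp almost sure growth exponent of Student's statistic in terms of the truncation level in Lindeberg's condition. Finally, no intervals of any form can, for all Lindeberg sequences, eventually cover the mean and have lengths within a prescribed nondecreasing factor $(\log n)^{o(1)}$ of Student's.

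## Contents

1. Introduction and main results
   - 1.1. Review of weighted and almost sure results
   - 1.2. Main results: integral tests and a lower bound for all intervals
2. Proofs

## 1. Introduction and main results

An interval that is to cover a mean at all large sample sizes must be longer than Student's. For independent, identically distributed (i.i.d.) observations with a finite variance, a factor of order $\sqrt{\log\log n}$ suffices. The same threshold determines how much a functional asymptotic confidence interval (FACI) may tighten its constraints on the early partial sums.

Martsynyuk (2009) obtained data-based FACI's for a common mean under Lindeberg's condition, and also under symmetry. We determine how far her functional central limit theorem (FCLT) extends in these two directions. The symmetric case behaves like the i.i.d. one. The Lindeberg case has a different threshold: every positive power of the logarithm suffices, and no power of the iterated logarithm does.

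### *1.1. Review of weighted and almost sure results*

Let $\{Z_i,i\ge1\}$ be independent random variables (r.v.'s), let $\mu\in\mathbb R$, and let $\overline Z_n$ be the sample mean. Put

$$S_k=\sum_{i=1}^k(Z_i-\mu),\quad V_k^2=\sum_{i=1}^k(Z_i-\mu)^2,\quad Q_{n,k}=\sum_{i=1}^k(Z_i-\overline Z_n)^2,$$

and $Q_n=Q_{n,n}=V_n^2-S_n^2/n$. The data-based time function and Student process are

$$\widetilde K_n(t)=\max\{0\le k\le n:Q_{n,k}\le tQ_n\},\qquad \widetilde T_n^t=\sqrt{\frac{n-1}{n}}\,\frac{S_{\widetilde K_n(t)}}{\sqrt{Q_n}},\quad 0\le t\le1,$$

and $T_n=\widetilde T_n^1$ is Student's statistic. Statistics with a zero denominator are set to zero. We write $W$ for a standard Wiener process and $LL(v)=\log\log(v\vee e^e)$.

We call $\{Z_i\}$ a *Lindeberg sequence* if $EZ_i=\mu$, $0<\sigma_i^2=\operatorname{Var}Z_i<\infty$ and, with $s_n^2=\sum_{i\le n}\sigma_i^2$,

$$s_n^{-2}\sum_{i=1}^nE(Z_i-\mu)^2\mathbb 1_{\{|Z_i-\mu|>\varepsilon s_n\}}\to0\quad\text{for every }\varepsilon>0.\tag{1}$$

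Our weighted limit theorems need only

$$T_n\xrightarrow{\mathcal D}N(0,1)\quad\text{and}\quad\max_{i\le n}(Z_i-\mu)^2/V_n^2\xrightarrow{P}0.\tag{2}$$

Lindeberg sequences satisfy (2), and for them $V_n/s_n\xrightarrow{P}1$ by Raikov's theorem. For symmetric r.v.'s with $P(V_n>0)\to1$, the two parts of (2) are equivalent (Egorov (1996)). Li *et al.* (2026, Theorem 2.1) have recently shown that the first part always implies the second. Our proofs do not use this.

Martsynyuk (2009) proves that $\widetilde T_n^t\xrightarrow{\mathcal D}W(t)$ in the sup-norm for Lindeberg sequences, and for symmetric r.v.'s satisfying (2). Time functions built from the observed squares go back to Račkauskas and Suquet (2001) and Csörgő, Szyszkowicz and Wang (2003).

For i.i.d. r.v.'s in the domain of attraction of the normal law, and the time function $[nt]$, Csörgő, Szyszkowicz and Wang (2008) show that the Student process converges in the norm $\sup_t|\cdot|/q(t)$ exactly when

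$$\int_0^1\exp(-cq^2(t)/t)\,\frac{dt}t<\infty\quad\text{for all }c>0.\tag{3}$$

A self-normalized law of the iterated logarithm (LIL) for such r.v.'s is due to Griffin and Kuelbs (1989). Jing, Shao and Wang (2003) prove one for non-identically distributed r.v.'s, assuming (1) with $\varepsilon s_n$ lowered to $\varepsilon s_n/\sqrt{LL(s_n)}$.

With deterministic norming, Lindeberg's condition does not give the classical LIL (Marcinkiewicz and Zygmund (1937)). An example of de la Peña, Klass and Lai (2004) violates the self-normalized LIL, but its variance is carried by values that occur only finitely often, which (1) excludes.

Asymptotic time-uniform intervals are studied by Waudby-Smith *et al.* (2024) and Bibaut, Kallus and Lindon (2022). For non-identically distributed data, the former authors use a summable strengthening of (1) and a strongly consistent variance estimator. We assume neither.

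### *1.2. Main results: integral tests and a lower bound for all intervals*

*Case of Lindeberg sequences*

A *weight* is a continuous nondecreasing function $q:(0,\infty)\to(0,\infty)$. Define

$$J_0(q,r)=\int_0^1\Big(\frac{\sqrt t}{q(t)}\Big)^r\frac{dt}t,\qquad J_\infty(q,r)=\int_1^\infty\Big(\frac{\sqrt t}{q(t)}\Big)^r\frac{dt}t .$$

The counterexamples in Theorems 1–3 have the form

$$P\Big(Z_i=\sqrt{\lambda_i/i}\Big)=\frac{i}{i+\lambda_i},\qquad P\Big(Z_i=-\sqrt{i/\lambda_i}\Big)=\frac{\lambda_i}{i+\lambda_i},\tag{4}$$

where $\lambda_i$ is nondecreasing, $1\le\lambda_i\le i$ and $\lambda_i\to\infty$. These r.v.'s have mean $\mu=0$ and variance one, and $|Z_i|\le\sqrt{i/\lambda_i}=o(s_i)$. Hence they form a Lindeberg sequence.

**Theorem 1.** *Let $q$ be a weight.*

(a) *Assume (2) and that $J_0(q,r)<\infty$ for some $r>0$. Then $W(t)/q(t)\to0$ a.s. as $t\downarrow0$, and on a richer probability space there are Wiener processes $W_n$ such that*

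$$\sup_{0<t\le1}|\widetilde T_n^t-W_n(t)|/q(t)=o_P(1).\tag{5}$$

(b) *If $J_0(q,r)=\infty$ for all $r>0$, then $\sup_{0<t\le1}|\widetilde T_n^t|/q(t)\xrightarrow{P}\infty$ for some sequence of the form (4).*

To monitor the mean from the $n$th observation onwards, put

$$\Gamma_n=\sup_{k\ge n}\frac{|S_k|}{\sqrt{Q_n}\,q(Q_k/Q_n)}.$$

**Theorem 2.** *Let $q$ be a weight.*

(a) *Assume (2) and that $J_\infty(q,r)<\infty$ for some $r>0$. Then $\Gamma_n\xrightarrow{\mathcal D}\sup_{t\ge1}|W(t)|/q(t)$, and the limit is a.s. finite.*

(b) *If $J_\infty(q,r)=\infty$ for all $r>0$, then for some sequence of the form (4), almost surely, $\Gamma_n=\infty$ for all large $n$.*

When $q(t)/\sqrt t$ is monotone near the relevant endpoint, either test says that $q(t)\ge\sqrt t\,|\log t|^\varepsilon$ there, for some $\varepsilon>0$.

The limiting suprema in the (a) parts have continuous laws, being norms of nonzero centred Gaussian elements of separable Banach spaces. This gives two families of intervals.

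**Example 1.** In the setting of Theorem 1(a), let $P(\sup_{0<t\le1}|W(t)|/q(t)>c)=\alpha$, and put $q(0)=q(0+)$. Intersect the intervals with endpoints

$$\overline Z_k\mp\frac ck\,q\Big(\frac{Q_{n,k}}{Q_n}\Big)\sqrt{\frac{nQ_n}{n-1}}$$

over the values $k\ge1$ of $\widetilde K_n$. The result is a FACI of asymptotic level $1-\alpha$, a weighted form of (18) in Martsynyuk (2009).

**Example 2.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $c>0$ solve $2(1-\Phi(c)+c\varphi(c))=\alpha$. Then $|W(t)|$ crosses $\sqrt{t(c^2+\log t)}$ at some $t\ge1$ with probability $\alpha$ (Robbins and Siegmund (1970)). Hence, under (2) alone,

$$P\Big(|\overline Z_k-\mu|\le k^{-1}\sqrt{Q_k\big(c^2+\log(Q_k/Q_n)\big)}\ \text{ for all }k\ge n\Big)\to1-\alpha .$$

If $\log$ is replaced by any multiple of any power of $LL$, this probability tends to zero for some sequence (4).

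We next measure the failure of the LIL. Let $\Lambda$ be the class of functions $\lambda\ge1$ such that both $\lambda(v)$ and $h(v):=LL(v)/\lambda(v)$ are eventually nondecreasing and tend to infinity. Every Lindeberg sequence satisfies

$$s_n^{-2}\sum_{i=1}^nE(Z_i-\mu)^2\mathbb 1_{\{(Z_i-\mu)^2>s_n^2/\lambda(s_n^2)\}}\to0\tag{6}$$

for some $\lambda\in\Lambda$. Indeed, one may take a concave function of $LL(v)$ that increases to infinity slowly enough.

**Theorem 3.** *Let $\lambda\in\Lambda$. For every Lindeberg sequence satisfying (6),*

$$\limsup_{n\to\infty}\frac1{h(s_n^2)}\log^+\frac{T_n^2}{LL(s_n^2)}\le1\quad a.s.\tag{7}$$

*A sequence (4) with $\lambda_i=\lambda(i)$ for large $i$ satisfies (6) and attains equality in (7).*

Thus relaxing the condition of Jing, Shao and Wang (2003) to (6), with any $\lambda\in\Lambda$, destroys even the bounded LIL. On the other hand, (7) shows that every Lindeberg sequence satisfies

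$$T_n=o\big((\log s_n)^\varepsilon\big)\quad\text{a.s., for every }\varepsilon>0.\tag{8}$$

One might hope to recover the iterated logarithm with a robust estimator or a different standard error. This is impossible. Let $\mathcal L$ be the class of Lindeberg sequences, with arbitrary mean, such that $n\le s_n^2\le n^2$. For intervals $C_n$ whose endpoints are Borel functions of $Z_1,\dots,Z_n$, consider the event

$$\mathcal E=\Big\{\mu\in C_n\text{ for all large }n,\ \text{ and }\ |C_n|=O\Big(\psi(n)\,\frac{s_n+\sqrt{Q_n}}n\Big)\Big\},$$

where $|C_n|$ is the length and the implied constant may be random.

**Theorem 4.** *Let $\psi\ge1$ be nondecreasing, and put $\beta=\liminf_n\log\psi(n)/LL(n)$.*

(a) *If $\beta>0$, the intervals with endpoints $\overline Z_n\mp\psi(n)\sqrt{Q_n}/n$ have $P(\mathcal E)=1$ for every sequence in $\mathcal L$.*

(b) *If $\beta=0$, then for every choice of $\{C_n\}$ there is a sequence in $\mathcal L$ with $P(\mathcal E)=0$. For any countable family of choices, a single sequence serves for all of them.*

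The last sentence covers procedures indexed by the start of monitoring. Part (b) is a worst-case statement: it does not assert that the intervals must be long for i.i.d. data.

Martsynyuk (2009) introduced $\widetilde K_n$ as a substitute for the unknown time function $K_n(t)=\max\{k\le n:s_k^2\le ts_n^2\}$. In weighted norms the substitute is strictly better. Define $T_n^t$ like $\widetilde T_n^t$, with $K_n$ in place of $\widetilde K_n$.

**Proposition 1.** *Let $q$ be a weight. If $J_0(q,2)<\infty$, then (5) holds with $T_n^t$ in place of $\widetilde T_n^t$ for every Lindeberg sequence. Otherwise there is a symmetric Lindeberg sequence with unit variances for which $\sup_{0<t\le1}|T_n^t|/q(t)$ is not bounded in probability.*

For instance, the weight $\sqrt{t\log(e/t)}$ on $(0,1]$ always works with $\widetilde K_n$, but not always with $K_n$.

*Case of symmetric sequences*

The counterexamples in Theorems 1 and 2 depend on skewness. Under symmetry the i.i.d. class of weights is available.

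**Proposition 2.** *Let $q$ be a weight, and let the $Z_i$ be symmetric about $\mu$ and satisfy (2). Then (3) implies (5). If (3) holds with the integral taken over $[1,\infty)$ instead, the conclusion of Theorem 2(a) holds.*

## 2. Proofs

We take $\mu=0$ except in the proof of Theorem 4.

The first lemma collects consequences of (2). Its median norming and leave-one-out argument also appear in Li *et al.* (2026).

**Lemma 1.** *Under (2) there are constants $0=b_0<b_1<\cdots$ with $b_n\to\infty$, $b_{n+1}/b_n\to1$ and $V_n/b_n\xrightarrow{P}1$. For any such constants there are Wiener processes $W_n$, on a richer space, such that for every $L>0$*

$$\max_{k:\,b_k^2\le Lb_n^2}\Big(\Big|\frac{S_k}{b_n}-W_n\Big(\frac{b_k^2}{b_n^2}\Big)\Big|+\frac{|V_k^2-b_k^2|}{b_n^2}\Big)=o_P(1).\tag{9}$$

**Proof.** By (2), $P(Q_n=0)\to0$. When $Q_n>0$ we have $V_n^2/Q_n=1+T_n^2/(n-1)$, so $S_n/V_n\xrightarrow{\mathcal D}N(0,1)$.

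Let $b_n$ be the smallest median of $V_n$. It is nondecreasing and eventually positive. Fix $\varepsilon>0$, and let $G_{n,i}$ be the event that the $Z_j$ with $j\le n$, $j\ne i$, satisfy $\sum Z_j^2\le b_n^2$ and $\max|Z_j|\le\varepsilon b_n$. This event is independent of $Z_i$, and by (2) its probability is at least $1/2-o(1)$, uniformly in $i$. The events $G_{n,i}\cap\{|Z_i|>\varepsilon b_n\}$ are disjoint, and each implies $\max_{j\le n}Z_j^2/V_n^2\ge\varepsilon^2/(1+\varepsilon^2)$. Therefore

$$\sum_{i\le n}P(|Z_i|>\varepsilon b_n)\to0.\tag{10}$$

Choose $\varepsilon_n\to0$ for which (10) still holds. The variable $U_n=b_n^{-2}\sum_{i\le n}Z_i^2\mathbb 1_{\{|Z_i|\le\varepsilon_nb_n\}}$ equals $V_n^2/b_n^2$ with probability tending to one, and $\operatorname{Var}U_n\le\varepsilon_n^2EU_n$. So $(V_n^2/b_n^2-EU_n)/(1+EU_n)\xrightarrow{P}0$. Since $1$ is a median of $V_n^2/b_n^2$, we get $EU_n\to1$ and $V_n/b_n\xrightarrow{P}1$.

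Some $Z_i$ is not a.s. zero, so (10) forces $b_n\to\infty$. It also gives $V_{n-1}/b_n\xrightarrow{P}1$, whence $b_{n-1}/b_n\to1$. Adding $n/(n+1)$ to $b_n$ makes the sequence strictly increasing.

Now put

$$k(v)=\max\{k:b_k^2\le v\},\qquad X_n(t)=S_{k(tb_n^2)}/b_n .$$

Since $b_{k(v)}^2\sim v$ and $S_k/b_k\xrightarrow{\mathcal D}N(0,1)$, we have $X_n(t_n)\xrightarrow{\mathcal D}N(0,t)$ whenever $t_n\to t\ge0$. If also $u_n\le t_n$ and $u_n\to u$, dividing characteristic functions gives $X_n(t_n)-X_n(u_n)\xrightarrow{\mathcal D}N(0,t-u)$. Hence the finite-dimensional distributions converge. By Etemadi's inequality,

$$\limsup_nP\Big(\sup_{u\le t\le u+\delta}|X_n(t)-X_n(u)|\ge3x\Big)\le3P(|W(\delta)|\ge x)=o(\delta),\quad\delta\downarrow0.$$

Thus $X_n\xrightarrow{\mathcal D}W$ locally uniformly, and Skorohod's representation provides the $W_n$. Finally, $V^2_{k(tb_n^2)}/b_n^2\xrightarrow{P}t$, and monotonicity makes this convergence locally uniform. □

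In particular, $V_n\to\infty$ a.s. The main estimate concerns

$$M(v)=\max\{|S_k|:k\ge0,\ V_k^2\le v\}.$$

For $M(v)/\sqrt v$ to be large, either the partial sums must make many excursions, or the sum of squares must stall over many independent blocks.

**Lemma 2.** *Assume (2). For each $r>0$ there are $v_0$ and $C_r$ such that*

$$P\big(M(v)>x\sqrt v\big)\le C_rx^{-r},\qquad v\ge v_0,\ x>0.\tag{11}$$

*Moreover, $Q_n/V_n^2\to1$ a.s.*

**Proof.** We begin with a stopping time argument of Hoffmann-Jørgensen type. By (9) there is an $A$ such that $P(\max_{0\le j\le k\le n}|S_k-S_j|>Ab_n)\le e^{-1}$ for all $n$. Let $\tau_0=0$, and let $\tau_l$ be the first $k\in(\tau_{l-1},n]$ with $|S_k-S_{\tau_{l-1}}|>Ab_n$. By independence, the number $N$ of such times $\tau_1,\tau_2,\dots$ satisfies $P(N\ge l)\le e^{-l}$. For $k\le n$,

$$|S_k|\le(N+1)Ab_n+\sum_{l\ge1:\,\tau_l\le k}|Z_{\tau_l}|\le(N+1)Ab_n+\sqrt N\,V_k .$$

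Consequently, for some constants $C,c>0$ and all $n\ge1$, $y>0$,

$$P\Big(\max_{k\le n}\frac{|S_k|}{b_n+V_k}>y\Big)\le Ce^{-cy}.\tag{12}$$

Next, $(V_{k(4u)}^2-V_{k(u)}^2)/u\xrightarrow{P}3$ as $u\to\infty$. Choose $v_0\ge b_1^2$ such that $P(V_{k(4u)}^2-V_{k(u)}^2\le u)\le4^{-r}$ for $u\ge v_0$. The increments with $u=4^jv$, $0\le j<\lfloor\log_4x\rfloor$, are independent. Hence

$$P\big(V_{k(xv)}^2\le v\big)\le4^rx^{-r},\qquad v\ge v_0,\ x\ge1.\tag{13}$$

Let $x\ge1$ and $n=k(xv)$. If $V_n^2>v$, every $k$ entering $M(v)$ satisfies $k<n$ and $b_n+V_k\le2\sqrt{xv}$. So the probability in (11) is at most $4^rx^{-r}+Ce^{-c\sqrt x/2}$. This proves (11), the case $x<1$ being trivial.

By (12) and the Borel–Cantelli lemma, $|S_n|=O((b_n+V_n)\log n)$ a.s. By (13) with $r=4$, $x=\sqrt j$ and $v=2^j/\sqrt j$, almost surely $V_{k(2^j)}^2>2^j/\sqrt j$ for large $j$. Thus $b_n^2/V_n^2=O(\sqrt{\log b_n})$ a.s. Also $\log b_n=o(n)$, because $b_{n+1}/b_n\to1$. It follows that $1-Q_n/V_n^2=S_n^2/(nV_n^2)\to0$ a.s. □

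For a weight $q$, put $w_j=2^{-j/2}q(2^j)$, $j\in\mathbb Z$. Since $q$ is monotone,

$$J_0(q,r)<\infty\iff\sum_{j\le0}w_j^{-r}<\infty,\qquad J_\infty(q,r)<\infty\iff\sum_{j\ge0}w_j^{-r}<\infty.\tag{14}$$

**Lemma 3.** *Assume (2). If $J_0(q,r)<\infty$ for some $r>0$, then $W(t)/q(t)\to0$ a.s. as $t\downarrow0$, and for every $\varepsilon>0$*

$$\lim_{\delta\downarrow0}\limsup_{u\to\infty}P\Big(\sup_{0<t\le\delta}\frac{M(tu)}{\sqrt u\,q(t)}>\varepsilon\Big)=0.$$

*If $J_\infty(q,r)<\infty$ for some $r>0$, the same holds with $t\to\infty$ and the supremum over $t\ge1/\delta$.*

**Proof.** On $[2^j,2^{j+1}]$ we have $M(tu)/q(t)\le M(2^{j+1}u)/q(2^j)$. If $2^{j+1}u\ge v_0$, then by (11) this block contributes at most $C_r(\varepsilon w_j/\sqrt2)^{-r}$ to the probability. These bounds add up to a tail of the convergent series in (14).

Only $t\le v_0/u$ remains. Let $N=\max\{k:V_k^2\le v_0\}$, which is a.s. finite. For such $t$, the Cauchy–Schwarz inequality gives $M(tu)/(\sqrt u\,q(t))\le\sqrt{Nt}/q(t)$. This tends to zero uniformly as $u\to\infty$, since $w_j\to\infty$ as $j\to-\infty$.

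For $W$, use the same blocks and the bound $P(\sup_{t\le v}|W(t)|>x\sqrt v)\le2e^{-x^2/2}$. □

**Proof of Theorem 1(a).** By (9),

$$\max_{k\le n}|Q_{n,k}-V_k^2|\le\frac3n\max_{k\le n}S_k^2=o_P(b_n^2),$$

and so $\max_{k\le n}|Q_{n,k}/Q_n-b_k^2/b_n^2|=o_P(1)$. The mesh of the points $b_k^2/b_n^2$, $k\le n$, tends to zero. Hence $b^2_{\widetilde K_n(t)}/b_n^2\to t$ uniformly in probability, and (9) yields $\sup_t|\widetilde T_n^t-W_n(t)|=o_P(1)$. This settles (5) on $[\delta,1]$ for each $\delta>0$.

Near zero we must rule out that centring at $\overline Z_n$ makes $Q_{n,k}$ much smaller than $V_k^2$. We claim that

$$\lim_{K\to\infty}\liminf_nP\big(V_k^2\le KQ_{n,k}\text{ for all }k\le n\big)=1.\tag{15}$$

Since $Q_{n,k}\ge Q_k$, Lemma 2 lets us fix $m$ so that, with probability as close to one as desired, $V_k^2\le2Q_{n,k}$ for all $m<k\le n$.

Now fix $i\le m$ and $0<\eta\le1/4$. For $n\ge1/\eta$, the event $|Z_i-\overline Z_n|<\eta|Z_i|$ implies

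$$(S_n-Z_i)/b_n\in(nZ_i/b_n)\cdot[1-2\eta,1+2\eta].$$

The left side is independent of $Z_i$, and its distribution function converges uniformly to $\Phi$. For any real $y$, the normal measure of $y\cdot[1-2\eta,1+2\eta]$ is at most $4\eta|y|\varphi(y/2)\le2\eta$. Thus, with probability at least $1-2m\eta-o(1)$, we have $V_k^2\le\eta^{-2}Q_{n,k}$ for all $k\le m$. This proves (15).

On the event in (15), if $b_n^2/2\le Q_n\le2b_n^2$, then $|\widetilde T_n^t|\le\sqrt2\,M(2Ktb_n^2)/b_n$ for all $t$. Lemma 3 with $u=2Kb_n^2$ now shows that both $\widetilde T_n^t/q(t)$ and $W_n(t)/q(t)$ are uniformly negligible on $(0,\delta]$, as $n\to\infty$ and then $\delta\downarrow0$. □

**Proof of Theorem 2(a).** Fix $L>2$. By (9), Lemma 2 and the continuity of $q$, the part of $\Gamma_n$ with $b_k^2\le Lb_n^2$ equals $\sup_{1\le t\le L}|W_n(t)|/q(t)+o_P(1)$.

Put $u=4b_n^2$, and recall that $Q_k$ is nondecreasing. With probability tending to one, $b_n^2/4\le Q_n\le2b_n^2$, and all remaining $k$ satisfy $t:=Q_k/Q_n\ge L/2$ and $V_k^2\le2Q_k\le tu$. Their contribution is then at most

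$$4\sup_{t\ge L/2}\frac{M(tu)}{\sqrt u\,q(t)}.$$

Apply Lemma 3 and let $L\to\infty$. □

We turn to the counterexamples. During a run of positive values in (4), the sum drifts upwards while the sum of squares hardly moves. Skewed two-point laws are a familiar test case for Student's statistic (cf., e.g., Novak (2021)). Here the runs must recur at many scales, although the skewness is asymptotically negligible at each one.

**Lemma 4.** *For a sequence (4), put $\gamma(m)=\sup_{k\ge m}P(V_k^2>2k)$, so that $\gamma(m)\to0$. Let $(m_j,R_jm_j]$, $1\le j\le N$, be disjoint intervals in increasing order, with integers $m_j\ge1$ and $R_j\ge2$. Put $\ell_j=\lambda_{R_jm_j}$ and assume $\ell_j\log R_j\le m_j$. Let $E_j$ be the event that, for some $k\in\{m_j,R_jm_j\}$,*

$$V_k^2\le3m_j\quad\text{and}\quad|S_k|\ge\tfrac14\sqrt{\lambda_{m_j}R_jm_j}.\tag{16}$$

*Then*

$$P\Big(\bigcup_jE_j\Big)\ge(1-\gamma(m_1))\Big(1-\exp\Big(-\sum_jR_j^{-\ell_j}\Big)\Big).$$

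**Proof.** Let $D_j$ be the event that $Z_i>0$ throughout the $j$th interval, and let $F_j=\{V_{m_j}^2\le2m_j\}$. The $D_j$ are independent, and

$$P(D_j)=\prod_{m_j<i\le R_jm_j}(1+\lambda_i/i)^{-1}\ge R_j^{-\ell_j}.$$

On $D_j$, the sum of squares increases by at most $\ell_j\log R_j\le m_j$ over the interval, and the sum increases by at least $\frac12\sqrt{\lambda_{m_j}R_jm_j}$. Hence $D_j\cap F_j\subset E_j$.

As in the Feller–Chung lemma, split $\bigcup_jD_j$ according to the last $j$ for which $D_j$ occurs. The $j$th piece is independent of $F_j$. So $P(\bigcup_jE_j)\ge(1-\gamma(m_1))P(\bigcup_jD_j)$. □

**Lemma 5.** *Let $y_j>0$ satisfy $\sum_{j\ge0}y_j^{-r}=\infty$ for all $r>0$. For any integers $l\ge1$ and $j_0\ge0$, there are an integer $R\ge l\vee2$ and a set $I$ of $R^{l+1}$ integers $j\ge j_0+R$, at mutual distances at least $R$, on which $y_j\le R^{1/4}$.*

**Proof.** Otherwise, counting within residue classes modulo $R$ gives $\#\{j:y_j\le R^{1/4}\}\le j_0+R+R^{l+2}$ for all large $R$. The series would then converge for $r>4(l+3)$. □

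**Proof of Theorem 2(b).** Put $N_0=0$. For $l=1,2,\dots$, apply Lemma 5 with $y_j=w_j$ and $j_0=N_{l-1}$ to obtain $R_l$ and $I_l$. Set $N_l=R_l2^{\max I_l}$, and let $\lambda_i=l$ for $N_{l-1}<i\le N_l$.

The intervals $(2^j,R_l2^j]$, $j\in I_l$, are disjoint, and $l\log R_l\le2^{R_l}\le2^j$. For them, the sum in Lemma 4 is at least $R_l\ge l$. So, with probability tending to one as $l\to\infty$, there are $j\in I_l$ and $k\ge2^j$ with

$$Q_k\le3\cdot2^j,\qquad|S_k|\ge\tfrac14\sqrt{R_l2^j}\ge\tfrac14R_l^{1/4}q(2^j).$$

Almost surely this happens for infinitely many $l$, and then $\Gamma_n=\infty$ whenever $Q_n\ge3$. Finally, $Q_n\to\infty$ a.s. by Lemma 2. □

**Proof of Theorem 1(b).** Apply Lemma 5 with $y_j=w_{-j}$ and $j_0=0$ to obtain $R_l$ and $I_l$. Choose strictly increasing integers $N_l\ge2^{2\max I_l+3}$. Let $\lambda_i=l$ for $N_l\le i<N_{l+1}$, and $\lambda_i=1$ for $i<N_1$.

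For $N_l\le n<N_{l+1}$ and $j\in I_l$, put $m_j=2^{\lfloor\log_2n\rfloor-j-3}$. The intervals $(m_j,R_lm_j]$ are disjoint and lie in $[1,n]$, and $m_j\ge2^{R_l}\ge l\log R_l$. By Lemma 4, with probability tending to one, (16) holds with ratio $R_l$ for some $j\in I_l$ and some $k\le n$.

We also have $S_n^2/n=O_P(1)$, $Q_n/n\xrightarrow{P}1$ and $n\min_{i\le n}Z_i^2\ge n\min_{i\le n}\lambda_i/i\to\infty$. Hence, with probability tending to one, no $Z_i$ with $i\le n$ equals $\overline Z_n$, and

$$\tfrac78n\le Q_n\le2n,\qquad Q_{n,k}\le2V_k^2+2S_n^2/n\le7m_j .$$

Then $t=Q_{n,k}/Q_n$ satisfies $0<t\le2^{-j}$ and $\widetilde K_n(t)=k$. Since $m_j/n\ge2^{-j-4}$, there is an absolute constant $c>0$ with

$$\frac{|\widetilde T_n^t|}{q(t)}\ge c\,\frac{\sqrt{R_l2^{-j}}}{q(2^{-j})}\ge cR_l^{1/4}\to\infty.\qquad\square$$

**Proof of Theorem 3.** The functions $\lambda$ and $h$ are eventually nondecreasing, and their product is $LL$. Hence

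$$\lambda(v^2)\sim\lambda(v),\qquad h(v^2)\sim h(v),\qquad v\to\infty.\tag{17}$$

*Upper bound.* We first sharpen (13). For $0<\delta<1$ there is a $v_0$ such that

$$P(V_n^2\le v)\le\exp\Big(-\lambda(v/2)\Big[(1-\delta)\log\frac{s_n^2}v-3\Big]\Big),\qquad v_0\le v\le s_n^2.\tag{18}$$

To see this, put $\ell=\lambda(v/2)$, $\theta=\ell/v$ and $G(y)=\sum_{i\le n}EZ_i^2\mathbb 1_{\{Z_i^2\le y\}}$. For $v\le u\le s_n^2$, let $k$ be the largest index with $s_k^2\le u$. By (1), $s_k^2\sim u$ as $u\to\infty$. For large $v$ we therefore have $s_k^2/\lambda(s_k^2)\le u/\ell$, and (6) at index $k$ gives $G(u/\ell)\ge(1-\delta)u$. Using $1-e^{-x}\ge x/(1+x)$, we obtain

$$\begin{aligned}-\log Ee^{-\theta V_n^2}&\ge\sum_{i\le n}E\frac{\theta Z_i^2}{1+\theta Z_i^2}=\int_0^\infty\frac{\theta G(x/\theta)}{(1+x)^2}\,dx\\&\ge(1-\delta)\ell\int_1^{s_n^2/v}\frac{x\,dx}{(1+x)^2}\ge(1-\delta)\ell\Big(\log\frac{s_n^2}v-2\Big).\end{aligned}$$

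Markov's inequality now gives (18).

Fix $\eta>0$ and choose $\delta$ with $(1-\delta)(1+\eta)>1$. Let $n_j=\max\{n:s_n^2\le2^j\}$. For $n=n_j$ and $v=s_{n_j}^2e^{-(1+\eta)h(2^j)}$, the bound in (18) is $j^{-(1-\delta)(1+\eta)+o(1)}$, by (17). The Borel–Cantelli lemma and monotonicity yield

$$s_n^2/V_n^2=O\big(e^{(1+\eta)h(s_n^2)}\big)\quad\text{a.s.}\tag{19}$$

Put $U_n=V_n^2+s_n^2$. Since $e^{x-x^2/2}\le1+x+x^2/2$, the sequence $\exp(\theta S_n-\theta^2U_n/2)$ is a supermartingale for every real $\theta$ (cf. Bercu and Touati (2008)). Its maximal inequality gives

$$P\big(U_n\le2^j\text{ and }|S_n|\ge2\sqrt{2^j\log j}\text{ for some }n\big)\le2j^{-2}.$$

So $S_n^2=O(U_nLL(U_n))$ a.s. Also $P(V_{n_j}^2>4^j)\le2^{-j}$, whence $LL(U_n)=O(LL(s_n^2))$ a.s. Together with (19) and Lemma 2, this shows that

$$T_n^2=O\big(LL(s_n^2)\,e^{(1+\eta)h(s_n^2)}\big)\quad\text{a.s.}$$

Letting $\eta\downarrow0$ proves (7).

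*Equality.* The function $v/\lambda(v)=h(v)v/LL(v)$ eventually increases to infinity. Hence, for the given sequence (4), the sum in (6) vanishes for large $n$.

Fix $0<\eta<1$, and take $m_j=j!$ and $R_j=\lceil e^{(1-\eta)h(m_j)}\rceil$. Since $LL(j!)\sim\log j$, we have $2\le R_j\le j$ for large $j$, so the intervals $(m_j,R_jm_j]$ are eventually disjoint. By (17), $\ell_j\log R_j\sim(1-\eta)\log j$, and so $\sum_jR_j^{-\ell_j}=\infty$.

Applying Lemma 4 to arbitrarily late ranges of $j$ shows that almost surely infinitely many $E_j$ occur. At the corresponding indices $k$,

$$\frac{T_k^2}{LL(k)}\ge(1+o(1))\frac{\lambda(m_j)R_j}{48\,LL(m_j)}=(1+o(1))\frac{R_j}{48\,h(m_j)}.$$

The logarithm of the right side is $(1-\eta+o(1))h(k)$. Let $\eta\downarrow0$. □

**Proof of Theorem 4.** Part (a) follows from (8), since $s_n\le n$.

For (b), we hide a shift of the mean behind rare compensating values, in the spirit of Bahadur and Savage (1956). Each attempt is likely to be exposed, so we arrange many attempts and apply a two-point argument to each.

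*Step 1: blocks.* We construct blocks of indices in stages $l=1,2,\dots$. Let $B$ be the last index used so far, with $B=1$ initially. As $\beta=0$, there are arbitrarily large $N$ with $\psi(N)\le(\log N)^{1/(8l)}$. Take one so large that $R=\lceil(\log N)^{1/(2l)}\rceil$ satisfies

$$R\ge\max(B,l,2),\qquad R^{2R^l+1}\le N.$$

Stage $l$ consists of the $R^l$ blocks $(R^{2p},R^{2p+1}]$, $1\le p\le R^l$.

List all the blocks in order as $(m_j,n_j]$, with parameters $l_j$ and $R_j=n_j/m_j$, and put $n_0=1$. Then $R_j$ is nondecreasing and tends to infinity, and

$$R_jn_{j-1}\le m_j,\qquad\psi(n_j)\le R_j^{1/4}.\tag{20}$$

*Step 2: a random member of $\mathcal L$.* Put $\delta_j=m_j^{-1/2}$. Take the following variables, all independent:

- $\mu,G_1,G_2,\dots$ are standard normal;
- $\omega_1,\omega_2,\dots$ are uniform on $\{0,1\}$;
- $\xi_i=0$ outside the blocks, while for $i$ in block $j$,

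$$P(\xi_i=\delta_j)=\frac i{i+l_j},\qquad P\Big(\xi_i=-\frac{\delta_ji}{l_j}\Big)=\frac{l_j}{i+l_j}.$$

Let $X_i=\mu+G_i$. Define $Z_i=X_i+\omega_j\xi_i$ in block $j$, and $Z_i=X_i$ outside the blocks. In block $j$ we have $E\xi_i=0$ and $E\xi_i^2=i/(l_jm_j)\le R_j\le i$. Thus, given $(\mu,\omega)$, the $Z_i$ are independent with mean $\mu$, and their conditional variances satisfy $n\le s_n^2\le n^2$.

If $i$ lies in block $j$ and $\omega_j=1$, then

$$s_i^2\ge m_j+\frac{i^2-m_j^2}{2l_jm_j}\ge\frac{i^2}{2l_jm_j},\qquad\text{so}\qquad\xi_i^2\le\frac{2s_i^2}{l_j}.$$

Hence the perturbations $Z_i-X_i$, $i\le n$, are uniformly bounded by $o(s_n)$. Conditionally, therefore, $\sum_{i\le n}E(Z_i-\mu)^4\le24n+o(s_n^4)=o(s_n^4)$, which implies (1). So the sequence belongs to $\mathcal L$ for every $(\mu,\omega)$.

*Step 3: one block.* Let

$$\mathcal F_j=\sigma(X_i,\xi_i,\ i\le m_j;\ \omega_p,\ p<j),\qquad\widehat\mu_j=\frac1{n_j+1}\sum_{i\le n_j}X_i,$$

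$$A_j=\{\widehat\mu_j\notin C_{n_j}\}\cup\{\omega_j=0,\ |C_{n_j}|\ge\delta_j/3\}\in\mathcal F_{j+1}.$$

We claim that

$$P(A_j\mid\mathcal F_j)\ge R_j^{-l_j}/6.\tag{21}$$

Condition on $\mathcal F_j$. The vector $X=(X_i)_{m_j<i\le n_j}$ is then Gaussian with covariance $I+\mathbf 1\mathbf 1^{\top}/(m_j+1)$. Let $f_0$ and $f_1$ be the densities of $X$ and $X+\delta_j\mathbf 1$. The squared Mahalanobis distance between their means is at most $\delta_j^2(m_j+1)\le2$, so

$$\int\min(f_0,f_1)\ge2\Phi(-1/\sqrt2)>1/3.$$

Write $C_{n_j}=C(z)$, where $z$ is the vector observed in the block, and write $\widehat\mu_j=g(X)$. Consider two disjoint cases, both independent of $X$.

- With probability $1/2$, $\omega_j=0$. Then $z$ has density $f_0$ and $\widehat\mu_j=g(z)$.
- With probability at least $R_j^{-l_j}/2$, $\omega_j=1$ and $\xi_i=\delta_j$ throughout the block. Then $z$ has density $f_1$ and $\widehat\mu_j=g(z)-d$, where $d=\delta_j(n_j-m_j)/(n_j+1)\ge\delta_j/3$.

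An interval containing both $g(z)$ and $g(z)-d$ has length at least $d$. Therefore every $z$ produces $A_j$ in at least one of the two cases. Integrating $\min(f_0,f_1)$ gives (21).

*Step 4: infinitely many blocks.* Let $F_j=\{\sum_{i\le m_j}\xi_i^2\le n_j\}\in\mathcal F_j$. By (20), $\sum_{i\le m_j}E\xi_i^2\le m_j$, so $P(F_j^c)\le1/R_j$. The proportion of blocks in stage $l$ for which $F_j$ occurs thus tends to one in probability. Hence $\sum_j\mathbb 1_{F_j}R_j^{-l_j}=\infty$ a.s.

By (21) and the conditional Borel–Cantelli lemma, $A_j\cap F_j$ occurs infinitely often a.s. There are two possibilities.

Suppose first that $\widehat\mu_j\notin C_{n_j}$ infinitely often. Let $\mathcal G_j=\sigma(X_i,\xi_i,\ i\le n_j;\ \omega_p,\ p\le j)$. Given $\mathcal G_j$, the law of $\mu$ is normal with mean $\widehat\mu_j$. Since $C_{n_j}$ is an interval, $P(\mu\notin C_{n_j}\mid\mathcal G_j)\ge1/2$ infinitely often. Put $H_p=\{\mu\notin C_n\text{ for some }n\ge p\}$. As $\mu=\lim_j\widehat\mu_j$ a.s., Lévy's zero–one law gives $P(H_p\mid\mathcal G_j)\to\mathbb 1_{H_p}$. So, outside a null set, every $H_p$ occurs, and $\mathcal E$ fails.

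Otherwise, infinitely many $j$ have $\omega_j=0$ and $|C_{n_j}|\ge\delta_j/3$, with $F_j$ occurring. For large such $j$ we have $s_{n_j}^2\le2n_j$ and, by the strong law, $Q_{n_j}\le2\sum_{i\le n_j}G_i^2+2n_j\le5n_j$. Then (20) gives

$$\frac{n_j|C_{n_j}|}{\psi(n_j)\big(s_{n_j}+\sqrt{Q_{n_j}}\big)}\ge\frac{R_j^{1/4}}{12}\to\infty,$$

and $\mathcal E$ fails again.

Thus $P(\mathcal E)=0$ under the mixture. By Fubini's theorem, $P(\mathcal E\mid\mu,\omega)=0$ for almost every $(\mu,\omega)$. A countable union of null sets is null, which gives the last assertion. □

**Proof of Proposition 1.** Suppose that $J_0(q,2)=\int_0^1q^{-2}(t)\,dt<\infty$. Lemma 1 with $b_n=s_n$ gives the approximation on $[\delta,1]$, and Lemma 3 controls $W_n$ near zero. By the Hájek–Rényi inequality,

$$P\Big(\sup_{0<t\le\delta}\frac{|S_{K_n(t)}|}{s_nq(t)}>\varepsilon\Big)\le\varepsilon^{-2}\sum_{k\le K_n(\delta)}\frac{\sigma_k^2}{s_n^2q^2(s_k^2/s_n^2)}\le\varepsilon^{-2}\int_0^\delta\frac{dt}{q^2(t)}.$$

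Since $Q_n/s_n^2\xrightarrow{P}1$, the first assertion follows.

Suppose now that the integral diverges. Put $n_1=1$. For $l\ge2$, choose $\delta_l>0$ with $\int_{\delta_l}^1q^{-2}(t)\,dt>l^4$. Then choose $n_l>n_{l-1}/\delta_l$ so large that the numbers

$$x_i=l\sqrt{n_l}\,q(i/n_l),\qquad\delta_ln_l<i\le n_l,$$

are at least $2$ and satisfy $\sum x_i^{-2}\ge l^2$.

For these $i$, let $Z_i$ be symmetric with $P(|Z_i|=x_i)=1/(lx_i^2)$. With the remaining probability, let $|Z_i|$ equal the constant in $(0,1]$ that makes the variance one. Let all other $Z_i$ be random signs. Condition (1) holds because $EZ_i^2\mathbb 1_{\{|Z_i|>1\}}\to0$.

With probability at least $1-e^{-l}$, some $i\in(\delta_ln_l,n_l]$ has $|Z_i|=x_i$, and then $|S_{i-1}|\vee|S_i|\ge x_i/2$. On this event the weighted supremum at $n=n_l$ is at least $(1+o_P(1))l/2$. □

**Proof of Proposition 2.** Given all the $|Z_i|$, the set $\{k:V_k^2\le v\}$ is fixed, and the signs of the nonzero $Z_i$ are independent and fair. Hoeffding's maximal inequality gives $P(M(v)>x\sqrt v)\le2e^{-x^2/2}$.

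Condition (3), or its version on $[1,\infty)$, implies that $\sum_je^{-cw_j^2}<\infty$ for all $c>0$, the sum being over the corresponding half-line. The proof of Lemma 3 therefore goes through with this bound in place of (11). The proofs of Theorems 1(a) and 2(a) use their integral conditions only through Lemma 3. □
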